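\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\OO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\D}{\mathrm D}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title[Effective Temperature of Multiplicative Noise Conditioning]{Effective Temperature of Langevin Sampling with Multiplicative Noise Conditioning, and a Sharp H\"older Threshold at $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
With multiplicative noise conditioning, the score at noise level $\sigma$ is modeled as $\sigma^{-\alpha}s(x)$. The optimal field $s$ is in general not a gradient, so the equilibrium of the resulting Langevin sampler has no Gibbs formula. We determine its low-noise limit for data with density $\rho$ on a closed manifold. If $\rho$ is H\"older continuous with exponent $\theta>1/3$, the limit is proportional to $\rho^\beta$, with an explicit $\beta$ that depends on the manifold only through its codimension. For $\alpha\le2$, which includes the standard choice $\alpha=1$, we always have $\beta>1$. For $\alpha>2$, exactly one ratio between the sampling noise and the lowest training noise gives $\beta=1$. For $1/3<\theta<1/2$, the total variation error on the manifold is $O(\sigma^{3\theta-1})$. For the standard sampler this rate is sharp, and the limit law fails at $\theta=1/3$, because the model turns microscopic oscillations of the density into a macroscopic drift.
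\end{abstract}

\maketitle

\section{Introduction}
Score-based generative models \cite{SE19} estimate the score of the data blurred at many noise levels, and then run Langevin dynamics at decreasing levels. Song and Ermon \cite{SE20} proposed to use one vector field for all levels, dividing it by the noise magnitude. Kim \cite{Kim} considered models of the form $\sigma^{-\alpha}s(x)$ and found that the optimal field is $s_*=\nabla L/\tilde L$, where $L$ and $\tilde L$ are two different smoothings of the data distribution. After a time change, the noise in the Langevin equation has size $\sigma^{\alpha/2}$. Kim removed this noise and proved that the remaining flow approaches the critical points of $L$. Here we keep the noise and ask: \emph{which distribution does the sampler produce at equilibrium as the lowest noise level tends to zero?}

Several recent works explain why the noise level can be withheld from the network \cite{Sun,KPCS,SDM}. In particular, \cite{KPCS} gives relative entropy bounds that are small when the ambient dimension is much larger than the intrinsic one. Deterministic autonomous samplers are analyzed in \cite{BTM,ZZW}. These results do not identify a Langevin equilibrium in a fixed dimension. The closest work we know is by Li, Shen, Hsieh and He \cite{LSHH}. They show that Langevin dynamics with a damped score converges weakly to the uniform distribution on the data manifold. For non-gradient drifts, they assume a $C^2$ density and a WKB form of the stationary solution. Our drift is different, and the data density survives in the limit. We assume no expansion of the stationary solution, and we find the optimal H\"older exponent.

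In Section \ref{s2}, we recall the model and show that the sampler has a unique equilibrium, which concentrates near the data manifold. In Section \ref{s3}, we derive the inverse temperature $\beta$ felt along the manifold. In codimension $n$, it always exceeds $n/(n+\alpha-2)$.

In Section \ref{s4}, we prove that the equilibrium tends to a multiple of $\rho^\beta$ if $\rho\in C^\theta$ with $\theta>1/3$, and that this can fail for $\theta=1/3$. The threshold comes from the mismatch between $L$ and $\tilde L$. An oscillation of $\rho$ with wavelength $\sigma$ and height $\sigma^\theta$ produces drifts of sizes $\sigma^{\theta-1},\sigma^{2\theta-1},\sigma^{3\theta-1},\dots$. The first two have no net effect, but the third can act as a Brownian ratchet \cite{Reimann}. The same count of powers underlies Onsager's exponent for the Euler equations \cite{CET} and the rough path theory of diffusions with distributional drift \cite{DD}. Among the tools that we borrow are correctors from averaging theory \cite{PV,PS} and the Fisher information estimate for invariant measures \cite{BR}.

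\section{The model and its sampler}\label{s2}
\subsection{Optimal model}
Let $P_t$ be the density of $\mu_{\rm data}*\mathcal N(0,tI)$ on $\mathbb R^d$. The model is trained on the noise levels in $[\delta,\sigma_T]$, where $\delta$ is the quantity called $\sigma_\varepsilon$ in \cite{Kim}. With likelihood weighting, the objective is
\[
\int_{\delta^2}^{\sigma_T^2}\int_{\mathbb R^d}\big|t^{-\alpha/2}s(x)-\nabla\log P_t(x)\big|^2P_t(x)\,dx\,dt .
\]
By \cite[Proposition 2.1]{Kim}, its minimizer is
\begin{equation}\label{sstar}
s_*=\frac{\nabla L}{\tilde L},\qquad L=\int_{\delta^2}^{\sigma_T^2}t^{-\alpha/2}P_t\,dt,\qquad \tilde L=\int_{\delta^2}^{\sigma_T^2}t^{-\alpha}P_t\,dt .
\end{equation}

\subsection{Langevin dynamics at the last noise level}
If the last noise level of the sampler is $\sigma$, then its last stage solves
\begin{equation}\label{sde}
dX_\tau=\sigma^{-\alpha}s_*(X_\tau)\,d\tau+\sqrt2\,dW_\tau .
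\end{equation}
We fix $\sigma_T$ and the ratio
\[
c:=(\delta/\sigma)^\alpha\in(0,\infty),
\]
and let $\delta\to0$. The sampler of \cite{SE20} corresponds to $\alpha=1$ and $c=1$.

\begin{assumption}\label{ass}
The set $M\subset\mathbb R^d$ is a smooth compact connected submanifold without boundary, of dimension $k\ge1$ and codimension $n\ge1$. The measure $\mu_{\rm data}$ has a positive continuous density $\rho$ with respect to the volume measure $dy$ of $M$. Moreover, $\alpha>0$ and $q:=n+\alpha-2\ge1$.
\end{assumption}

For $\alpha=1$, the last condition says that $n\geq2$.

\begin{proposition}\label{conc}
Under Assumption \ref{ass}, for small $\delta$, the solution of \eqref{sde} does not explode, and its law converges from every starting point to a unique invariant probability measure $\Pi_\delta$. This measure has a smooth positive density, and for every $l>0$,
\[
\limsup_{\delta\to0}\ \delta^{-l}\int\operatorname{dist}(x,M)^l\,d\Pi_\delta(x)<\infty .
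\]
\end{proposition}
\begin{proof}
The function $L$ is subharmonic away from $M$, and this makes its negative powers Lyapunov functions. See Appendix \ref{pconc}.
\end{proof}

Almost every point of $\mathbb R^d$ has a unique nearest point on $M$. We write $\nu_\delta$ for the law of this nearest point under $\Pi_\delta$. By Proposition \ref{conc}, $\nu_\delta$ and $\Pi_\delta$ have the same weak limit points.

\section{Derivation of the effective temperature}\label{s3}
Let $\gamma_t$ be the density of $\mathcal N(0,tI)$ on $\mathbb R^n$. For $z\in\mathbb R^n$, define
\[
\ell=\int_1^\infty t^{-\alpha/2}\gamma_t\,dt,\quad
\tilde\ell=\int_1^\infty t^{-\alpha}\gamma_t\,dt,\quad
b_0=\frac{c\nabla\ell}{\tilde\ell},\quad
\kappa=\frac{c\ell}{\tilde\ell},\quad
\omega=\frac{\gamma_1}{\tilde\ell}.
\]
The field $b_0$ is radial, and $b_0=\nabla\log g$ for a probability density $g$ on $\mathbb R^n$ (Appendix \ref{aux1}). A bar denotes the average in $z$ against $g$. We set
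\begin{equation}\label{beta}
\beta:=\bar\kappa,\qquad d\mu_\beta:=\frac{\rho^\beta\,dy}{\int_M\rho^\beta\,dy}.
\end{equation}

To motivate this definition, suppose that $M$ is flat and $\rho$ is smooth. At the point $y+\delta z$, with $z$ normal to $M$, the drift in \eqref{sde} is approximately $\delta^{-1}b_0(z)+\kappa(z)\nabla\log\rho(y)$. The fast variable $z$ equilibrates to $g$, so that $y$ feels the drift $\beta\nabla\log\rho$.

\begin{proposition}\label{temp}
Let $n\geq1$, $\alpha>0$ and $q\ge1$. Then
\[
\beta=\frac{n+2c\,\bar\omega}{n+\alpha-2}.
\]
As a function of $c$, $\beta$ is continuous and strictly increasing, exceeds $c$, and tends to $n/(n+\alpha-2)$ as $c\to0$. Furthermore:
\begin{enumerate}
\item[(i)] If $\alpha\le2$, then $\beta>1$ for every $c$. If also $c\le1$, then $\beta\le1+C/\sqrt n$ with an absolute constant $C$.
\item[(ii)] If $\alpha>2$, then $\beta=1$ for exactly one value $c=c_*(n,\alpha)$, and $c_*<1$.
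\end{enumerate}
\end{proposition}
\begin{proof}
The formula follows by integrating $z\cdot\nabla g$ by parts. See Appendix \ref{ptemp}.
\end{proof}

\section{Behavior of the equilibrium}\label{s4}
\subsection{Above the threshold}
For a rough density the motivation above does not apply, since the tangential drift is unbounded as $\delta\to0$ and varies on the same scale as the normal one. Nevertheless, its conclusion holds.

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds and that $\rho\in C^\theta(M)$ with $1/3<\theta<1/2$. Then there is a constant $C$ such that, for all small $\delta$,
\[
\TV(\nu_\delta,\mu_\beta)\le C\delta^{3\theta-1}.
\]
In particular, $\Pi_\delta\to\mu_\beta$ weakly whenever $\rho$ is H\"older continuous with some exponent greater than $1/3$.
\end{theorem}
\begin{proof}[Outline of the proof]
We construct a density that is stationary to first order in the increments of $\rho$, and bound the Fisher information of $\Pi_\delta$ relative to it. After averaging in the normal directions, the second-order error is the divergence of a small tensor, so only third-order terms remain. The full proof is in Appendix \ref{pmain}.
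\end{proof}

\begin{remark}
Let $\rho$ be nonconstant and as in Theorem \ref{main}. By Proposition \ref{temp}, $\Pi_\delta$ converges to $\mu_{\rm data}$ if and only if $\alpha>2$ and $c=c_*(n,\alpha)$. The sampler of \cite{SE20} therefore neither recovers the data nor collapses to its modes. It samples from $\rho^\beta$ with
\[
1+\frac1{n-1}<\beta\le1+\frac C{\sqrt n},
\]
so its temperature is nearly correct in high codimension.
\end{remark}

\subsection{Sharpness of the rate and of the threshold}
With the true score, the equilibrium is $P_{\sigma^2}$, which tends weakly to $\mu_{\rm data}$ without any regularity. With multiplicative noise conditioning, regularity is needed.

\begin{theorem}\label{sharp}
Let $M$ be the unit circle in a coordinate plane of $\mathbb R^d$, and let $c=1$, $0<\alpha\le2$ and $q\ge1$. For every $\theta\in[1/3,1/2)$, there is a positive probability density $\rho\in C^\theta(M)$ such that
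\[
\limsup_{\delta\to0}\ \delta^{1-3\theta}\,\TV(\nu_\delta,\mu_\beta)>0 .
\]
For $\theta=1/3$, $\nu_\delta$ does not even converge weakly to $\mu_\beta$.
\end{theorem}
\begin{proof}[Outline of the proof]
We multiply a smooth density by $1+\delta^\theta\phi(\cdot/\delta)$, where $\phi$ is periodic and has no reflection symmetry. This adds a drift $\Lambda\delta^{3\theta-1}$ around the circle. The main point is to find $\phi$ with $\Lambda\ne0$. Repeating the multiplication at widely separated scales gives $\rho$. The full proof is in Appendix \ref{psharp}.
\end{proof}

\section{Conclusion}
Along the data manifold, the noise in the Langevin sampler does not become negligible. It leaves a temperature $1/\beta$, which can be set to one precisely when $\alpha>2$. This description holds for H\"older exponents above $1/3$ and fails at $1/3$ for the standard sampler. Our results concern the optimal model, with its last stage run to equilibrium. They do not cover finite running times or disconnected supports, and we have proved sharpness only in the setting of Theorem \ref{sharp}.

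\appendix
\section{Proofs}
We use $\delta$ as the unit of length. Thus $M$ becomes $M_\delta=M/\delta$, on which we keep the name $\rho$ for $\rho(\delta\,\cdot)$. Constant multiples of $\rho$ give the same drift and the same $\mu_\beta$, so we do not normalize it. With $P_t=(\rho\,dy)*\mathcal N(0,tI)$ and $T_\delta=\sigma_T^2/\delta^2$, the generator of \eqref{sde} becomes, after a time change,
\[
\cG=\Delta+b\cdot\nabla,\qquad b=\frac{c\nabla L}{\tilde L},\qquad L=\int_1^{T_\delta}t^{-\alpha/2}P_t\,dt,\qquad\tilde L=\int_1^{T_\delta}t^{-\alpha}P_t\,dt .
\]
We write $\Pi$ for its invariant probability measure and for the density of that measure. Constants $C$ do not depend on $\delta$. The notation $f=\OO(a)$ means $|f|\le Ca(1+|z|)^C$, where $z$ is the normal variable.

\subsection{Auxiliary lemmas concerning the normal motion}\label{aux1}
Put $m=(q+\alpha)/2=n/2+\alpha-1$. The substitution $v=1/t$ gives
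\begin{equation}\label{vform}
\ell=(2\pi)^{-\frac n2}\int_0^1v^{\frac q2-1}e^{-v|z|^2/2}dv,\qquad
\tilde\ell=(2\pi)^{-\frac n2}\int_0^1v^{m-1}e^{-v|z|^2/2}dv .
\end{equation}
Both functions have bounded derivatives of all orders, and $\tilde\ell\asymp(1+|z|)^{-q-\alpha}$. For fixed $z$, let $\EE$ be the expectation over $v\in(0,1)$ with density proportional to $v^{m-1}e^{-v|z|^2/2}$. Then
\begin{equation}\label{post}
\nabla\log\tilde\ell=-z\,\EE v,\qquad\nabla\log\omega=-z\,\EE(1-v),\qquad b_0=-cz\,\EE v^{1-\alpha/2}.
\end{equation}
By \eqref{vform}, $-z\cdot b_0\asymp|z|^\alpha$ for $|z|\ge1$. Hence $g$ exists, and $|z|^lg$ is eventually decreasing in $|z|$ for every $l$. Both $g$ and $\omega$ decrease in $|z|$.

Write $\dv_gX=g^{-1}\dv_z(gX)$, and let $Q_\tau$ be the semigroup of $\cA=\Delta_z+b_0\cdot\nabla_z$.

\begin{lemma}\label{fiber}
Let $f=\OO(1)$ be a smooth function on $\mathbb R^n$.
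\begin{enumerate}
\item[(i)] $Q_\tau f-\bar f=\OO((1+\tau)^{-2})$.
\item[(ii)] If $\cA f=\OO(1)$, then $\nabla f=\OO(1)$.
\item[(iii)] If $f$ is radial and $\bar f=0$, then $f=\dv_gX$ for a radial field $X=\OO(1)$ depending linearly on $f$.
\end{enumerate}
The constants depend on $f$ only through the assumed bounds.
\end{lemma}
\begin{proof}
(i) We use \cite[Proposition 1]{PV}. For a diffusion with constant nondegenerate noise and a locally bounded drift satisfying $z\cdot b_0\le-C^{-1}|z|^\alpha$ at infinity, it gives the following for each $l$. Started from $z$, the law at time $\tau$ has $l$-th moment $\OO(1)$ uniformly in $\tau$, and its total variation distance from equilibrium is $\OO((1+\tau)^{-l})$. Now apply the Cauchy--Schwarz inequality.

(ii) Apply the interior gradient estimate on a ball around $z$ of radius $(1+\sup_{B(z,1)}|b_0|)^{-1}$.

(iii) Let the radial component of $X$ at radius $r$ be
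\[
\frac1{r^{n-1}g(r)}\int_0^rfg\,\tau^{n-1}d\tau=-\frac1{r^{n-1}g(r)}\int_r^\infty fg\,\tau^{n-1}d\tau .
\]
The first form is locally bounded. The second grows at most polynomially, because $r^lg$ is eventually decreasing for every $l$.
\end{proof}

By (i), $\int_0^\infty e^{-\lambda\tau}Q_\tau f\,d\tau$ is a polynomially bounded solution of $(\lambda-\cA)\zeta=f$ if $\lambda>0$, or if $\lambda=0$ and $\bar f=0$. It is smooth by elliptic regularity. We always choose this solution.

\subsection{Auxiliary lemmas concerning the drift}
In this subsection $\rho\in C^\theta(M)$ with $1/3\le\theta<1/2$. We put
\[
\eta:=\delta^\theta,\qquad\text{so that}\qquad\eta^3\le\delta\le\eta^2 .
\]
For a function $\phi$ on $M_\delta$, let $\phi_t=e^{t\Delta_y/2}\phi$, where $\Delta_y$ is the Laplace--Beltrami operator. The standard heat semigroup bounds on $M$ become
\begin{equation}\label{heat}
|\rho_t-\rho|\le C\eta t^{\theta/2},\qquad|\nabla^i\rho_t|\le C\eta t^{(\theta-i)/2}\qquad(t>0,\ i=1,2,3).
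\end{equation}

We work in the tube of points $x=y+z$ with $y\in M_\delta$, $z$ normal at $y$, and $|z|<\delta^{-\iota}$. The exponents in our finitely many $\OO$ bounds do not depend on $\iota$. We fix $\iota\in(0,1/2)$ so small that all $\OO(\eta)$ terms below tend to zero uniformly in the tube. The superscripts $\top$ and $\perp$ denote tangential and normal parts. For $t\ge1$, define
\[
a=\frac{c\,t^{-\alpha/2}\gamma_t}{\tilde\ell},\qquad\tilde a=\frac{t^{-\alpha}\gamma_t}{\tilde\ell},\qquad N=-\frac zt\,a-b_0\tilde a .
\]
Their integrals over $t\in[1,\infty)$ are $\kappa$, $1$ and $0$. These kernels and their derivatives are $\OO(t^{-1-q/2})$. Set
\[
u[\phi]=\int_1^\infty a\phi_t\,dt,\qquad\tilde u[\phi]=\int_1^\infty\tilde a\phi_t\,dt,\qquad F[\phi]=\nabla_yu[\phi]+\int_1^\infty N\phi_t\,dt .
\]
By \eqref{heat}, $F[\rho]=\OO(\eta)$.

\begin{lemma}\label{drift}
In the tube, $b=b_0+F[\rho]/\tilde u[\rho]+E$, where $E=\OO(\delta)$ and $E^\top=\OO(\delta\eta)$.
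\end{lemma}
\begin{proof}
Let $1\le t\le T_\delta$, $K=(2\pi t)^{-k/2}e^{-|y'-y|^2/2t}$ and $K'=Ke^{z\cdot(y'-y)/t}$. Then
\[
\frac{P_t(x)}{\gamma_t(z)}=\int K'\rho\,dy',\qquad
\mathcal I_t:=\frac{\nabla P_t(x)+zP_t(x)/t}{\gamma_t(z)}=\int K'\,\frac{y'-y}t\,\rho\,dy'.
\]
We claim that
\begin{equation}\label{kernel}
P_t/\gamma_t=\rho_t+\OO(\delta\sqrt t),\qquad\mathcal I_t^\perp=\OO(\delta),\qquad\mathcal I_t^\top=\nabla\rho_t+\OO(\delta\eta t^{\theta/2}).
\end{equation}
For all $y'\in M_\delta$ we have $|(y'-y)^\perp|\le C\delta|y'-y|^2$. Hence
\[
|K'-K|\le C\delta|z|t^{-k/2}e^{-|y'-y|^2/4t}.
\]
Let $K^M$ be the kernel of $e^{t\Delta_y/2}$. The squared geodesic and Euclidean distances on $M$ differ by a smooth function vanishing to fourth order on the diagonal. The short-time expansion of the heat kernel and its derivatives \cite[Theorem 2.30]{BGV} therefore gives
\[
\int\Big(|K^M-K|+\sqrt t\,|\nabla_yK^M-\nabla_yK|\Big)\Big(1+\frac{|y'-y|}{\sqrt t}\Big)dy'\le C\delta\sqrt t .
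\]
These bounds prove the first two claims. Note that $\nabla_yK=K(y'-y)^\top/t$, $\int\nabla_yK^Mdy'=0$ and $|\rho(y')-\rho(y)|\le C\eta|y'-y|^\theta$. So they also prove the third claim if $\rho(y')$ is replaced by $\rho(y')-\rho(y)$ in $\mathcal I_t^\top$.

It remains to bound $\int K'(y'-y)^\top t^{-1}dy'$. Near $y$, write $M_\delta$ as a graph over a tangent ball of radius $(C\delta)^{-1}$:
\[
y'=y+p+\tfrac12\mathrm{II}(p,p)+O(\delta^2|p|^3).
\]
In these coordinates, the density of $K'dy'$ differs from the even function
\[
(2\pi t)^{-k/2}\exp\big((z\cdot\mathrm{II}(p,p)-|p|^2)/2t\big)
\]
by at most $C\delta^2(t+|z|\sqrt t)t^{-k/2}e^{-|p|^2/4t}$. The even function contributes nothing. The rest of $M_\delta$ contributes at most $Ct^{-1/2}e^{-1/(C\delta^2t)}\le C\delta^2\sqrt t$. Thus the integral is $\OO(\delta^2\sqrt t)$, which is $\OO(\delta\eta t^{\theta/2})$ because $\delta\sqrt t\le\sigma_T$. This proves \eqref{kernel}.

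We integrate \eqref{kernel} against $a$ and $\tilde a$, using $q\ge1$, $q+\alpha>1$ and $\tilde a=\OO(t^{-1-(q+\alpha)/2})$. The result is
\[
\tilde L/\tilde\ell=\tilde u[\rho]+\OO(\delta),\qquad c\nabla L/\tilde\ell=F[\rho]+b_0\tilde u[\rho]+\OO(\delta),
\]
where the last error has tangential part $\OO(\delta\eta)$. The missing range $t>T_\delta$ is included in these errors: it contributes $\OO(\delta^{q+\alpha})$ to the first formula, $\OO(\delta^{q+2})$ to the normal part of the second, and $\OO(\eta\delta^{q+1-\theta})$ to its tangential part. Since $\tilde u[\rho]\ge\min\rho$, the lemma follows by division.
\end{proof}

\begin{lemma}\label{stress}
For $t,\tau\ge1$, $(\rho_t-\rho_1)\nabla\rho_\tau$ is the divergence of a symmetric tensor on $M_\delta$ bounded by $C\eta^2t^\theta$.
\end{lemma}
\begin{proof}
Since $\partial_t\rho_t=\Delta_y\rho_t/2$, it suffices to write $X(t,\tau)=\Delta_y\rho_t\,\nabla\rho_\tau$ as the divergence of a symmetric tensor bounded by $C\eta^2t^{\theta-1}$. On any Riemannian manifold,
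\[
\dv\big(\nabla f_1\otimes\nabla f_2+\nabla f_2\otimes\nabla f_1-(\nabla f_1\cdot\nabla f_2)I\big)=\Delta f_1\nabla f_2+\Delta f_2\nabla f_1 .
\]
Call the tensor on the left $S(f_1,f_2)$, and let $t_0=(t+\tau)/2$. Then $X(t_0,t_0)=\frac12\dv S(\rho_{t_0},\rho_{t_0})$, and this tensor has the required bound.

At a point $(t',\tau')$ of the segment from $(t_0,t_0)$ to $(t,\tau)$, put $f_1=\Delta_y\rho_{t'}$ and $f_2=\rho_{\tau'}$. Then
\[
2(\partial_t-\partial_\tau)X=\Delta_y f_1\nabla f_2-f_1\nabla\Delta_y f_2=\dv\big(S(f_1,f_2)-f_1\Delta_y f_2\,I\big).
\]
By \eqref{heat}, the last tensor is at most
\[
C\eta^2\big((t')^{\frac{\theta-3}2}(\tau')^{\frac{\theta-1}2}+(t'\tau')^{\frac{\theta-2}2}\big).
\]
If $t\le\tau$, then $\tau'\ge t'\ge t$, and this is at most $C\eta^2(t')^{\theta-2}$. If $t>\tau$, then $t'\ge t/2$ and $\tau'\le t$, and both powers of $\tau'$ are integrable at zero. In both cases the integral over the segment is at most $C\eta^2t^{\theta-1}$.
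\end{proof}

\subsection{Proof of Proposition \ref{conc}}\label{pconc}
Let $r=\operatorname{dist}(x,M_\delta)$ be attained at $y$. For $y'\in M_\delta$,
\[
\tfrac12r^2+\tfrac18|y-y'|^2\le|x-y'|^2\le2r^2+2|y-y'|^2 .
\]
Hence, for $1\le t\le T_\delta$,
\begin{equation}\label{gauss}
C^{-1}t^{-n/2}e^{-r^2/t}\le P_t\le Ct^{-n/2}e^{-r^2/4t},\qquad L\le C(1+r)^{-q}.
\end{equation}
Put $L_1=\int_1^{T_\delta}t^{-1-\alpha/2}P_t\,dt$. We integrate the heat equation over the noise levels, as is done for $\alpha=0$ in \cite{ZZW}, and obtain
\[
\Delta L=2T_\delta^{-\alpha/2}P_{T_\delta}-2P_1+\alpha L_1 .
\]
For $r\ge1$ we have $L_1\ge C^{-1}r^{-2}L$. This is immediate if $2r^2\ge T_\delta$. Otherwise, restrict the integral to $[r^2,2r^2]$ and use \eqref{gauss}.

Fix $j>2$, and choose $t_0\geq1$ with $ct_0^{\alpha/2}\ge2(j+1)$. Let $\delta$ be so small that $T_\delta\ge3t_0$. Comparing Gaussian kernels gives
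\[
P_t\le(3t_0)^{d/2}e^{-r^2/4t_0}P_{t'}\qquad(1\le t\le t_0,\ 2t_0\le t'\le3t_0).
\]
So there is $r_0\geq1$, independent of $\delta$, such that $\tilde L\le2t_0^{-\alpha/2}L$ and $2P_1\le\alpha L_1/2$ for $r\ge r_0$. In that region,
\[
\cG L^{-j}=-jL^{-j-1}\Big[\Delta L+\Big(\frac{cL}{\tilde L}-j-1\Big)\frac{|\nabla L|^2}L\Big]\le-C^{-1}r^{-2}L^{-j}\le-C^{-1}r^{jq-2}.
\]
For $r\le r_0$, $L$ and $\tilde L$ are bounded below and $\nabla L$ and $\Delta L$ are bounded, uniformly in $\delta$. Thus $\cG L^{-j}\le C-C^{-1}r^{jq-2}$ everywhere, and $L^{-j}\to\infty$ at infinity.

The drift is smooth and the noise is nondegenerate. The Foster--Lyapunov criterion \cite{MT} therefore gives non-explosion, ergodicity and $\int r^{jq-2}d\Pi\le C$. The density is smooth and positive by ellipticity. The constants depend on $\rho$ only through its upper and lower bounds. \qed

\subsection{Proof of Proposition \ref{temp}}\label{ptemp}
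Integration by parts in \eqref{vform} gives $-z\cdot\nabla\ell=q\ell-2\gamma_1$. Hence
\[
n=-\int z\cdot\nabla g\,dz=-\overline{z\cdot b_0}=q\beta-2c\bar\omega .
\]
Let $g_1$ be the density $g$ for $c=1$. Then $g\propto g_1^c$, so $d\bar\omega/dc=\operatorname{Cov}_g(\omega,\log g_1)\ge0$, because both functions decrease in $|z|$. Also $0<\omega\le\omega(0)$ and $\kappa>c$. This proves every claim except the upper bound in (i).

For that bound we may take $c=1$. By \eqref{post}, $g/\gamma_1$ is nondecreasing in $r=|z|$ when $\alpha\le2$, so $\bar\omega\le\int\omega\gamma_1\,dz$. Put $v=e^{-\tau}$ in \eqref{vform} and use $1-e^{-\tau}\ge\tau-\tau^2/2$. This gives
\[
\frac1\omega\ge\int_0^\infty e^{-(m-r^2/2)\tau-r^2\tau^2/4}d\tau\ge\frac{C^{-1}}{|m-r^2/2|+r}.
\]
Since $|m-n/2|\le1$, we get $\bar\omega\le C\sqrt n$. Finally, $\beta-1=(2-\alpha+2\bar\omega)/q$ and $q\ge n/3$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pmain}
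Let $A_z=O(\delta|z|)$ be the shape operator of $M_\delta$, extended by zero to normal vectors. Lebesgue measure in the tube is $\mathcal J\,dy\,dz$, where $\mathcal J=\det(I-A_z)$. We have $\nabla\log\mathcal J=\OO(\delta)$, with tangential part $\OO(\delta^2)$.

Define $\D\varphi=(I-A_z)\nabla\varphi=\nabla_y\varphi+\nabla_z\varphi$. Here $\nabla_y$ differentiates in $y$ while $z$ moves by normal parallel transport. This transport is an isometry of the fibers, so $\nabla_y$ commutes with integration against radial weights. Write $\iint$ for integration against $g\,dy\,dz$. Suppose that $X^\top$ depends only on $(y,|z|)$ and that $X^\perp$ is radial. Then, for compactly supported $\varphi$,
\[
\iint X\cdot\D\varphi=-\iint\varphi\dv_gX,\qquad\text{where}\quad\dv_gX:=\dv_yX^\top+\dv_gX^\perp .
\]
Put $\cG_0=\Delta_y+\cA$. We abbreviate $u=u[\rho]$, $\tilde u=\tilde u[\rho]$, $F=F[\rho]$ and $R=\rho_1$.

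Call $\int_{[1,\infty)}\rho_t(y)\,\mathfrak m(|z|,dt)$ a \emph{mixture} if the signed measures $\mathfrak m$ satisfy $\int t^\theta|\mathfrak m|(|z|,dt)=\OO(1)$. Its \emph{mass} is $\mathfrak m(|z|,[1,\infty))$. Since $\theta<q/2$, $u$ and $\tilde u$ are mixtures, with masses $\kappa$ and $1$. By \eqref{heat}, a mixture of mass zero is $\OO(\eta)$, and so are the first two $y$-derivatives of any mixture.

\medskip
$\bullet$ Step 1: There is a mixture $\psi$ of mass zero such that $V:=F-\D(\beta R+\psi)$ satisfies
\[
\dv_gV=0,\qquad\overline{V^\top}=0,\qquad|V|+|\D\psi|=\OO(\eta).
\]
{\it Proof of Step 1.} Let $f^t=\dv_g(N-\nabla_za)(t,\cdot)$. This radial function is $\OO(t^{-1-q/2})$ and has mean zero, and $\int_1^\infty f^tdt=-\cA\kappa$. By Lemma \ref{fiber}(i),
\[
\hat\psi:=-\int_1^\infty\int_0^\infty\rho_{t+2\tau}\,Q_\tau f^t\,d\tau\,dt
\]
is a mixture of mass $\int_0^\infty Q_\tau\cA\kappa\,d\tau=\beta-\kappa$. Its average in $z$ vanishes. The integrand is annihilated by $\partial_\tau-\cG_0$, so
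\[
\cG_0\hat\psi=\int_1^\infty\rho_tf^t\,dt=\dv_g(F-\D u).
\]
Set $\psi=u+\hat\psi-\beta R$. Then $\dv_gV=0$, and $V^\top=-\nabla_y\hat\psi$ has mean zero. Finally, $\cA\psi=\dv_gF-\Delta_y(\beta R+\psi)=\OO(\eta)$, so Lemma \ref{fiber}(ii) gives $\nabla_z\psi=\OO(\eta)$.

\medskip
$\bullet$ Step 2: Let $w=R^\beta+R^{\beta-1}\psi$, which is bounded above and below in the tube. Define $h$ there by $d\Pi=hwg\,dy\,dz$, and put
\[
U=(R-\tilde u+\psi)F-(\beta-1)\psi\,\nabla_yR .
\]
There are fields $J$ and $G$ with
\[
\dv_gJ=0,\quad J^\top=R^{\beta-1}V^\top,\quad J=\OO(\eta),\quad G=\OO(\eta^2),\quad G^\top=R^{\beta-2}U^\top+\OO(\eta^3),
\]
such that, for every smooth $\varphi$ with compact support in the tube,
\begin{equation}\label{weak}
\iint w\,\nabla h\cdot\nabla\varphi=\iint h\,(J\cdot\D\varphi+G\cdot\nabla\varphi).
\end{equation}
{\it Proof of Step 2.} Expanding $1/\tilde u$ around $1/R$ gives
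\[
wF/\tilde u-\D w=R^{\beta-1}V+R^{\beta-2}U+\OO(\eta^3).
\]
The function $\dv_g(R^{\beta-1}V)=\nabla_yR^{\beta-1}\cdot V^\top$ is $\OO(\eta^2)$ and has mean zero on each fiber. By Lemma \ref{fiber}(iii), it equals $\dv_gZ$ for a radial normal field $Z=\OO(\eta^2)$. Define
\[
J=R^{\beta-1}V-Z,\qquad G=w(b-b_0+\nabla\log\mathcal J)-\nabla w-(I-A_z)J .
\]
The bounds on $G$ follow from Lemma \ref{drift} and $\delta\le\eta^2$, since $\nabla w-\D w$ and $A_zJ$ are $\OO(\delta\eta)$. Substituting $\Pi=hwg/\mathcal J$ into the stationarity condition $\int(\nabla\Pi-b\Pi)\cdot\nabla\varphi\,dx=0$ gives \eqref{weak}.

\medskip
$\bullet$ Step 3: Let $\chi(|z|)\in[0,1]$ be a cutoff with compact support in the tube, equal to one for $|z|\le\delta^{-\iota}/2$, with bounded derivatives. Put $H=\chi h$. Then for every $l$,
\begin{equation}\label{fisher}
\iint(1+|z|)^lH\le C_l,\qquad\iint(1+|z|)^l|\D H|\le C_l\eta^2 .
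\end{equation}
{\it Proof of Step 3.} By Proposition \ref{conc}, the set $\Sigma=\operatorname{supp}\nabla\chi$ has $\Pi$-measure $O(\delta^l)$ for every $l$. We claim that the same bound holds for $\int_\Sigma(\log h)^2d\Pi$. In the tube, $\log h=\log\Pi+\OO(1)$. Harnack's inequality \cite[Theorem 8.20]{GT}, on balls of radius comparable to $(1+\sup_{B(x,1)}|b|)^{-1}$, gives $\Pi\le\delta^{-C}$ there. Where $\Pi\ge\delta^{j}$, the function $\log h$ is thus bounded by a power of $1/\delta$. Elsewhere $\Pi\log^2\Pi\le C\delta^{j/2}$, and the volume of the tube is at most a fixed power of $1/\delta$. Taking $j$ large proves the claim.

Let $\mathcal F=\int\chi^2|\nabla\log h|^2d\Pi$, and take $\varphi=\chi^2\log h$ in \eqref{weak}. The left side is $\mathcal F+O(\delta^l\sqrt{\mathcal F})$. Since
\[
h\D\varphi=\D(\chi^2h)+h(\log h-1)\D\chi^2
\]
and $\dv_gJ=0$, the term containing $J$ is $O(\delta^l)$. By the Cauchy--Schwarz inequality and Proposition \ref{conc}, the term containing $G$ is at most $C\eta^2\sqrt{\mathcal F}+O(\delta^l)$. Hence $\mathcal F\le C\eta^4$. The same two tools now give \eqref{fisher}.

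\medskip
$\bullet$ Step 4: If $f$ is smooth on $M_\delta$, with $|f|\le C/\delta$, $|\nabla f|\le C$ and $|\nabla^2f|\le C\eta$, then
\begin{equation}\label{key}
\Big|\int_{M_\delta}\rho^\beta\,\nabla\bar H\cdot\nabla f\,dy\Big|\le C\eta^3 .
\end{equation}
{\it Proof of Step 4.} Take $\varphi=\chi f(y)$ in \eqref{weak}. Terms containing $\nabla\chi$ are $O(\delta^l)$ for every $l$. The Euclidean gradient of $f(y)$ is tangential and equals $\nabla_yf+\OO(\delta)$. Also $w=\rho^\beta+\OO(\eta)$. By \eqref{fisher}, the integral in \eqref{key} therefore equals
\[
\iint H\big(R^{\beta-1}V^\top+R^{\beta-2}U^\top\big)\cdot\nabla_yf+O(\eta^3).
\]
The factor multiplying $H$ is radial in $z$ and is $\OO(\eta)$. Apply Lemma \ref{fiber}(iii) to this factor minus its mean, and integrate by parts in $z$. By \eqref{fisher}, replacing the factor by its mean costs $O(\eta^3)$. Since $\overline{V^\top}=0$, we are left with
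\[
\int_{M_\delta}\bar HR^{\beta-2}\,\overline{U^\top}\cdot\nabla f\,dy .
\]
Each of the two terms of $U^\top$ is a mixture of mass zero times the $y$-gradient of a mixture. By Lemma \ref{stress}, $\overline{U^\top}=\dv S$ with $|S|\le C\eta^2$. We integrate by parts in $y$ and use
\[
\int\bar H\,dy\le C,\qquad\int|\nabla\bar H|\,dy\le C\eta^2,\qquad|\nabla R|+|\nabla^2f|\le C\eta .
\]
This proves \eqref{key}.

\medskip
$\bullet$ Step 5: For every Borel set $\Omega\subset M$, $|\nu_\delta(\Omega)-\mu_\beta(\Omega)|\le C\eta^3/\delta$.\\
{\it Proof of Step 5.} On the original manifold $M$, let $f^*$ be the mean-zero weak solution of
\[
-\dv(\rho^\beta\nabla f^*)=\rho^\beta\big(1_\Omega-\mu_\beta(\Omega)\big).
\]
It exists because $M$ is connected. The coefficient is $C^\theta$ and the right side is bounded, so $\|f^*\|_{C^{1,\theta}}\le C$ uniformly in $\Omega$ \cite[Section 8.11]{GT}.

Mollifying $f^*(\delta\,\cdot)/\delta$ at unit scale gives a function admissible in Step 4, and changes the gradient by $O(\eta)$. By \eqref{fisher}, estimate \eqref{key} also holds for $f^*(\delta\,\cdot)/\delta$ itself. That is,
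\[
\delta\,\Big|\int_{M_\delta}\bar H\rho^\beta\big(1_{\Omega/\delta}-\mu_\beta(\Omega)\big)dy\Big|\le C\eta^3 .
\]
Since $w=\rho^\beta+\OO(\eta)$, the integral equals $\nu_\delta(\Omega)-\mu_\beta(\Omega)+O(\eta)$. As $\eta\le\eta^3/\delta=\delta^{3\theta-1}$, this proves Step 5 and the theorem. \qed

\subsection{Proof of Theorem \ref{sharp}}\label{psharp}
We first work on $\mathbb R\times\mathbb R^n$, with $\D=(\partial_y,\nabla_z)$ and $\cG_0=\partial_y^2+\cA$. For $\xi>0$ and $\lambda_i=(i\xi)^2/2$, let
\[
B=\cos\xi y+\sin2\xi y,\qquad\phi=\lambda_1e^{\lambda_1}\cos\xi y+\lambda_2e^{\lambda_2}\sin2\xi y .
\]
In this subsection $u=u[\phi]$, $\tilde u=\tilde u[\phi]$ and $F=F[\phi]$. The bracket $\langle\cdot\rangle$ denotes the average over a period in $y$ and against $g$ in $z$.

Let $f$ be a trigonometric polynomial in $\xi y$ with smooth $\OO(1)$ coefficients and $\langle f\rangle=0$. By Lemma \ref{fiber}, we can solve $\cG_0\zeta=f$ one frequency at a time. The solution is of the same type, and $\nabla_z\zeta=\OO(1)$.

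\medskip
$\bullet$ Step 1: There are $\Xi=y+\eta\zeta_1+\eta^2\zeta_2+\eta^3\zeta_3$ and a constant $\Lambda=\Lambda(\xi)$ such that
\begin{equation}\label{cell}
\cG_0\Xi+\frac{\eta F}{1+\eta\tilde u}\cdot\D\Xi=\Lambda\eta^3+\OO(\eta^4).
\end{equation}
Moreover, $\Lambda=\langle\Psi Y\rangle$, where
\[
\cG_0\zeta_1=-F^\top,\qquad Y=F\cdot\D\zeta_1-\tilde uF^\top,\qquad\cG_0\Psi=\dv_g(F-\D\tilde u).
\]
{\it Proof of Step 1.} The right sides defining $\zeta_1$ and $\Psi$ have mean zero in $y$. We also have $\langle Y\rangle=0$. Indeed, products of different frequencies average to zero, and each harmonic of $\phi$ contributes a function of $z$ times the product of that harmonic and its derivative. So we may solve
\[
\cG_0\zeta_2=-Y,\qquad\cG_0\zeta_3=\Lambda-F\cdot\D\zeta_2+\tilde uY,\qquad\Lambda:=\langle F\cdot\D\zeta_2-\tilde uY\rangle .
\]
Expansion in $\eta$ gives \eqref{cell}. By the symmetry of $\cG_0$,
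\[
\langle F\cdot\D\zeta_2\rangle=-\langle\zeta_2\,\cG_0(\Psi+\tilde u)\rangle=\langle(\Psi+\tilde u)Y\rangle ,
\]
so $\Lambda=\langle\Psi Y\rangle$.

\medskip
$\bullet$ Step 2: Let $\Theta=\nabla\log\tilde\ell-b_0$. As $\xi\to\infty$,
\[
\Lambda=-\frac{3\Lambda_0}{8\xi}+O(\xi^{-3}),\qquad\Lambda_0:=\int\big(\alpha\omega^3+2\omega^2\nabla\omega\cdot\Theta\big)g\,dz .
\]
{\it Proof of Step 2.} In this step the constants do not depend on $\xi$. If $f$ is one of $a,\tilde a,N$ or one of their $z$-derivatives, then
\[
\lambda e^\lambda\int_1^\infty e^{-\lambda t}f(t,z)\,dt=f(1,z)+\lambda^{-1}\partial_tf(1,z)+\OO(\lambda^{-2}).
\]
Since $c=1$, at $t=1$ we have
\[
a=\tilde a=\omega,\qquad\partial_t(a-\tilde a)=\alpha\omega/2,\qquad N-\nabla_z\tilde a=\omega\Theta .
\]
Hence $u$ and $\tilde u$ equal $\omega B+\OO(\xi^{-2})$, $F^\perp=\OO(1)$, and $\partial_y^2(u-\tilde u)=-\alpha\omega B+\OO(\xi^{-2})$. Moreover,
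\[
\dv_g(F-\D\tilde u)=\big(\dv_g(\omega\Theta)-\alpha\omega\big)B+\OO(\xi^{-2}).
\]
By Lemma \ref{fiber}(i), $(\lambda-\cA)^{-1}f=\OO(\lambda^{-1})$ if $f=\OO(1)$. It equals $f/\lambda+\OO(\lambda^{-2})$ if also $\cA f=\OO(1)$. Taking antiderivatives with mean zero, we obtain
\[
\Psi=\big(\dv_g(\omega\Theta)-\alpha\omega\big)\partial_y^{-2}B+\OO(\xi^{-4}),\qquad\zeta_1=-\omega\,\partial_y^{-1}B+\OO(\xi^{-3}).
\]
These expansions may be differentiated in $y$, at the cost of a factor $\xi$ for each derivative. Thus $\cA\zeta_1=-F^\top-\partial_y^2\zeta_1=\OO(\xi^{-1})$, and Lemma \ref{fiber}(ii) gives $\nabla_z\zeta_1=\OO(\xi^{-1})$. Consequently
\[
Y=-\omega^2\partial_y(B^2)+\OO(\xi^{-1}).
\]
The mean of $B^2\partial_y^{-1}B$ is $3/(8\xi)$. Integrating by parts in $y$ and $z$ in $\langle\Psi Y\rangle$ proves the claim.

\medskip
$\bullet$ Step 3: $\Lambda_0>0$.\\
{\it Proof of Step 3.} Put $r=|z|$, $e_1=\EE(1-v)$ and $e_2=\EE(v^{1-\alpha/2}-v)$. By \eqref{post}, $\nabla\log\omega=-e_1z$, $\Theta=e_2z$ and $b_0=-(1-e_1+e_2)z$. Since $0<\alpha\le2$, concavity gives $0\le e_2\le\alpha e_1/2$. Therefore
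\[
\Lambda_0=\int(\alpha-2r^2e_1e_2)\,\omega^3g\,dz\ge\alpha\int(1-r^2e_1^2)\,\omega^3g\,dz .
\]
The $v$-derivative of $v^m(1-v)e^{-vr^2/2}$ has integral zero over $(0,1)$. Written out, this says
\[
(n-r^2)e_1+r^2\Var v=2-2\alpha e_1-r^2e_1^2 .
\]
Using also $\partial_re_1=r\Var v$, we compute
\begin{align*}
\dv(\omega^3g\,e_1z)&=\omega^3g\,\big[ne_1+r^2\Var v-r^2e_1(1+2e_1+e_2)\big]\\
&=\omega^3g\,\big[2-2\alpha e_1-3r^2e_1^2-r^2e_1e_2\big].
\end{align*}
The left side integrates to zero, so $\int r^2e_1^2\omega^3g\le\frac23\int\omega^3g$. Hence $\Lambda_0\ge\frac\alpha3\int\omega^3g>0$.

\medskip
From now on, fix $\xi$ so large that $\Lambda\ne0$. We take $\delta$ with $\xi/\delta\in\mathbb N$, so that $\phi$ is a function on $M_\delta$, and put $\Lambda_\delta=\Lambda\delta^{3\theta-1}$. Primes denote derivatives in the angle $\vartheta=\delta y$.

\medskip
$\bullet$ Step 4: Let $\rho^\circ>0$ and $f$ be smooth functions of $\vartheta$. Suppose that $\|\rho\|_{C^\theta(M)}\le C_1$ and $|\rho-\rho^\circ(1+\eta\phi(\vartheta/\delta))|\le\delta^2$. Then
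\[
\int_M\Big[f''+\big(\beta(\log\rho^\circ)'+\Lambda_\delta\big)f'\Big]d\nu_\delta=O(\eta)
\]
as $\delta\to0$, uniformly over such $\rho$ for fixed $\rho^\circ$, $f$ and $C_1$.\\
{\it Proof of Step 4.} The heat semigroup on $M_\delta$ is Gaussian convolution of periodic functions, and $\partial_y^i\rho^\circ=O(\delta^i)$. Since $\min(1,\delta\sqrt t)\le\eta t^{\theta/2}$, for $t\ge1$ we get
\[
\rho_t=\rho^\circ(1+\eta\phi_t)+O(\delta\sqrt t),\qquad\partial_y\rho_t=\eta\rho^\circ\partial_y\phi_t+\partial_y\rho^\circ+O(\delta\eta t^{\theta/2}).
\]
These errors have the same sizes as those in \eqref{kernel}. With $\mathbf e$ the unit tangent vector, Lemma \ref{drift} therefore gives
\[
b=b_0+\frac{\eta F}{1+\eta\tilde u}+\delta\kappa(\log\rho^\circ)'\mathbf e+\hat E,\qquad\hat E=\OO(\delta),\quad\hat E^\top=\OO(\delta\eta).
\]
Let $z_1$ be the outward normal coordinate in the plane of the circle. In the tube,
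\[
\cG=\frac{\partial_y^2}{(1+\delta z_1)^2}+\Delta_z+\frac{\delta\,\partial_{z_1}+b^\top\partial_y}{1+\delta z_1}+b^\perp\cdot\nabla_z .
\]
By \eqref{cell} and $\eta^3\le\delta$,
\[
\delta^{-1}\cG\Xi=\Lambda_\delta+\kappa(\log\rho^\circ)'+\OO(\eta),\qquad|\nabla\Xi|^2=1+\OO(\eta).
\]
Solve $\cA\zeta_0=\beta-\kappa$, and set $\varphi=f(\delta\Xi)+\delta^2\zeta_0(z)\,\big(f'(\log\rho^\circ)'\big)(\delta y)$. Then
\[
\delta^{-2}\cG\varphi=f''+\big(\beta(\log\rho^\circ)'+\Lambda_\delta\big)f'+\OO(\eta).
\]
With the cutoff $\chi$ of Appendix \ref{pmain}, the claim follows from $\int\cG(\chi\varphi)\,d\Pi=0$ and Proposition \ref{conc}.

\medskip
$\bullet$ Step 5: There is a density $\rho$ with the properties stated in the theorem.\\
{\it Proof of Step 5.} Given $\rho^\circ$, let
\[
c^\circ=\frac{\int(\rho^\circ)^{-\beta}\cos\vartheta\,d\vartheta}{\int(\rho^\circ)^{-\beta}d\vartheta},\qquad f'=(\rho^\circ)^{-\beta}(\cos\vartheta-c^\circ).
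\]
Then $f$ is periodic, and the integrand in Step 4 is
\[
\Upsilon=(\rho^\circ)^{-\beta}\big(-\sin\vartheta+\Lambda_\delta(\cos\vartheta-c^\circ)\big).
\]
For $\rho$ as in Step 4, we have $\rho=\rho^\circ+O(\eta)$, and hence
\begin{equation}\label{gap}
\int\Upsilon\,d\nu_\delta=O(\eta),\qquad\int\Upsilon\,d\mu_\beta=-\frac{2\pi c^\circ\Lambda_\delta}{\int(\rho^\circ)^\beta d\vartheta}+O(\eta).
\end{equation}
For $\rho^{(0)}=e^{-\cos\vartheta}$ we have $c^\circ>0$. Fix a small open ball $\mathcal U$ around $\rho^{(0)}$ in the supremum norm, on which $c^\circ$ and $\min\rho^\circ$ are bounded away from zero. Then $\Upsilon$ is bounded uniformly over $\rho^\circ\in\mathcal U$ and $\delta\le1$. Also $\eta=o(\delta^{3\theta-1})$, because $\theta<1/2$. So there is $c_1>0$, independent of the smooth function $\rho^\circ\in\mathcal U$, such that
\begin{equation}\label{lower}
\TV(\nu_\delta,\mu_\beta)\ge c_1\delta^{3\theta-1}
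\end{equation}
for every $\rho$ as in Step 4, once $\delta$ is small in terms of $\rho^\circ$ and $C_1$.

Now define
\[
\rho^{(i)}=\rho^{(i-1)}\big(1+\delta_i^\theta\phi(\vartheta/\delta_i)\big),\qquad\rho=\lim_{i\to\infty}\rho^{(i)},
\]
where $\xi/\delta_i\in\mathbb N$, $\delta_1$ is small and $\delta_{i+1}\le\delta_i/2$. The logarithm of the $i$-th factor is $O(\delta_i^\theta)$ and has Lipschitz constant $O(\delta_i^{\theta-1})$. Since $\sum_i\min(\delta_i^\theta,\tau\delta_i^{\theta-1})\le C\tau^\theta$, the function $\rho$ is positive and $\|\rho\|_{C^\theta}\le C_1$, with $C_1$ independent of the choice of the $\delta_i$.

We choose the $\delta_i$ inductively, so small that the following hold: each $\rho^{(i)}$ lies in $\mathcal U$; $|\rho-\rho^{(i)}|\le\delta_i^2$; and, for $\rho^\circ=\rho^{(i-1)}$ and $\delta=\delta_i$, estimate \eqref{lower} applies and the errors in \eqref{gap} are less than $1/i$. Then \eqref{lower} holds for the single density $\rho$ at every $\delta_i$. Normalizing $\rho$ proves the first assertion.

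If $\theta=1/3$, then $\Lambda_\delta=\Lambda$, and the corresponding functions $\Upsilon$ converge uniformly to a continuous function $\Upsilon_\infty$. By \eqref{gap}, $\int\Upsilon_\infty\,d\nu_{\delta_i}\to0$, while $\int\Upsilon_\infty\,d\mu_\beta\ne0$. Hence weak convergence fails. \qed

\end{document}
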